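# On the Capacity-Achieving Input of the Polar-Quantized Gaussian Channel: A Counterexample and a Short Proof of a Corrected Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bernardo, Zhu and Evans state that the Gaussian channel with a uniform $b_1$-bit phase quantizer and a $b_2$-bit magnitude quantizer has an optimal input made of at most $2^{b_2}$ phase shift keying (PSK) rings, all aligned with the sector bisectors. We show that this is false in general and give a short proof of a corrected statement. For $b_1\ge1$, capacity is achieved at full power by at most $2^{b_2}+1$ individually rotated rings. The bound improves to $2^{b_2}$ unless capacity is locally affine in the power. The rotations are necessary: for every sufficiently large $b_1$ there is a signal-to-noise ratio (SNR) at which all bisector inputs are strictly suboptimal, provided the magnitude thresholds are absent or small enough. Bisectors are optimal for $b_1=1$, and in general they lose at most $4^{1-b_1}\,\mathrm{SNR}$ nats.

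**Index Terms:** Channel capacity, polar quantization, amplitude phase shift keying, low-resolution receivers.

## I. Introduction

A receiver with coarse analog-to-digital conversion sees a channel with finitely many outputs, and the best signaling depends on the shape of the quantization cells. A polar receiver records the angular sector and the annulus that contain each sample. Its symmetry suggests concentric PSK rings, that is, amplitude phase shift keying (APSK).

Witsenhausen [1] used Dubins' theorem to show that $K$ mass points suffice for a peak-limited channel with $K$ outputs and continuous transition probabilities. Singh, Dabeer and Madhow [2] obtained $K+1$ mass points for the quantized real Gaussian channel under an average power constraint. They also proved that antipodal signaling is optimal for a symmetric one-bit quantizer. For phase quantization, Bernardo, Zhu and Evans [3, Theorem 1] state that a single PSK ring on the sector bisectors is optimal. The subject of this paper is their extension to polar quantization [4, Theorem 1]. Its argument, the only one we know of, uses weak derivatives, a Kuhn–Tucker condition, a bounded-support lemma, Dubins' theorem and a calculation of stationary angles.

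That theorem has no proof at full strength, because its assertion about the angles is false, and so is the resulting capacity formula. We prove the following instead.

- **A corrected structure theorem** (Theorem 1). It keeps the APSK structure and the power equality, but each ring has its own rotation. The proof uses compactness, linear dependence and one perturbation, and needs none of the five tools listed above.
- **A counterexample** (Theorem 2). For sufficiently fine phase quantizers with small or absent magnitude thresholds, no fixed rotation is optimal at every SNR. This also contradicts [3, Theorem 1] at high resolution.
- **A bound on the loss from using bisectors** (Proposition 1). The loss is zero for one phase bit.

Theorem 1 is weaker than the statement in [4] in one further respect. At powers where capacity is locally affine, it allows one extra ring. We neither prove nor refute the smaller count at such powers.

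The symmetrization below is that of [2]–[4]. The removal of mass points is Carathéodory's argument, which also underlies [1] and [2]. Comparison with a distant input point appears in [2, Lemma 1]. The counterexample uses Darboux's classical principle that the nearest complex singularities govern high Fourier coefficients; see [5] for its role in equispaced sums. In related work on a different channel, Khan [6] determines optimal low-power PSK inputs for certain rotationally symmetric one-bit multi-antenna channels.

## II. Problem Formulation and Main Results

The channel in [4] has a known gain $g_{\rm LoS}\neq0$ and complex Gaussian noise of variance $\sigma^2$. After scaling and rotating, it becomes

$$Z=U+N,\qquad N\sim\mathcal{CN}(0,1),\qquad \mathbb E|U|^2\le P,$$

where $P$ now denotes the SNR. Put $M=2^{b_1}\ge2$ and $K=2^{b_2}\ge1$, and fix thresholds $0=q_0<q_1<\dots<q_K=\infty$. The receiver observes $(Y_1,Y_2)$. Here $Y_1=k\in\mathbb Z/M\mathbb Z$ when $\arg Z$ is within $\pi/M$ of $2\pi k/M$, and $Y_2=j\in\{1,\dots,K\}$ when $q_{j-1}\le|Z|<q_j$. In these coordinates the positive real axis is a bisector.

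Let $C(P)$ be the capacity. Logarithms are natural, and $H$ denotes entropy.

**Definition 1.** Let $W_{k,j}(u)=\Pr(Y_1=k,Y_2=j\mid U=u)$ and $h(u)=H(W(u))$. Let $V(u)$ be the conditional law of $Y_2$. With $I_0$ the modified Bessel function,

$$V_j(u)=e^{-|u|^2}\int_{q_{j-1}}^{q_j}2re^{-r^2}I_0(2|u|r)\,dr. \tag{1}$$

**Definition 2.** The *ring through $u$* is the uniform law on the points $ue^{2\pi ik/M}$. Its *offset* is $\arg u$ modulo $2\pi/M$. The point mass at the origin counts as a ring of any offset.

In this language, [4, Theorem 1] asserts that capacity is always achieved by a mixture of at most $K$ rings of offset $0$, with power exactly $P$. Its capacity formula is (2) below with all $u_l\ge0$. The mass function printed in that theorem has offset $\pi/M$, whereas the capacity formula and [4, Proposition 3] use offset $0$. Our counterexample covers both readings.

**Theorem 1.** *For every such quantizer and every $P>0$, capacity is achieved by a mixture of rings through $L\le K+1$ points $u_1,\dots,u_L$, with weights $\beta_l>0$ satisfying $\sum_l\beta_l|u_l|^2=P$. Each $u_l$ minimizes $h$ on the circle of radius $|u_l|$, and*

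$$C(P)=\log M+H\Big(\sum_l\beta_lV(u_l)\Big)-\sum_l\beta_lh(u_l). \tag{2}$$

*One can take $L\le K$ unless $C$ is affine on a neighborhood of $P$.*

**Theorem 2.** *There is $M_0$ such that, for every $M\ge M_0$ and every offset $\theta_0$, some $P>0$ has the following property. Suppose that $K=1$, or that $K\ge2$ and $q_{K-1}$ is small enough in terms of $M$, $\theta_0$ and $K$. Then*

$$\sup I(U;Y_1,Y_2)<C(P),$$

*where the supremum is over all inputs of power at most $P$ supported on the $M$ closed rays $\arg u\equiv\theta_0\pmod{2\pi/M}$.*

Sections III and IV prove these theorems independently of each other.

## III. Deriving the Ring Structure: Proof of Theorem 1

### A. Reduction by Symmetry

For a law $F$ on $\mathbb C$, define

$$p(F)=\int V\,dF,\qquad J(F)=\log M+H(p(F))-\int h\,dF.$$

Since $H(Y_1,Y_2)\le\log M+H(Y_2)$, the input $F$ has mutual information at most $J(F)$.

Rotating $u$ by $2\pi/M$ shifts $Y_1$ cyclically and preserves $V$, $h$ and $|u|$. Replacing every input point by its ring therefore makes $Y_1$ uniform and independent of $Y_2$. The new input has the same power and has mutual information exactly $J(F)$. Hence

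$$C(P)=\max\Big\{J(F):\int|u|^2\,dF\le P\Big\}. \tag{3}$$

The maximum exists because the feasible laws form a tight, weakly closed set and $V,h$ are bounded and continuous. Since $J$ is concave, so is $C$.

We use the following standard fact [7], [8]: *if $\psi:\mathbb C\to\mathbb R^d$ is integrable under a probability law, then some finitely supported probability law gives $\psi$ the same mean.* Taking $\psi=(V,h,|u|^2)$ shows that (3) has a finitely supported maximizer.

### B. Tightness of the Power Constraint

**Lemma 1.** *Every finitely supported maximizer $F$ of (3) has power $P$.*

*Proof.* Write $p=p(F)$, let $u$ be an atom of largest modulus, and set

$$d(v)=-\sum_jV_j(v)\log p_j-h(v).$$

Moving mass $s$ from $u$ to $v$ changes $J$ by $s\,(d(v)-d(u))+o(s)$. If the power were below $P$, this move would be feasible for small $s>0$. As $v\to+\infty$ along the real axis, the output becomes deterministic and $d(v)\to-\log p_K$. It therefore suffices to show that $d(u)<-\log p_K$.

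The power series of $I_0$ has nonnegative coefficients, so $x\mapsto\log I_0(e^x)$ is convex. Thus $I_0(2ar)/I_0(2aq_{K-1})$ is nonincreasing in $a$ for $r\le q_{K-1}$, and nondecreasing for $r\ge q_{K-1}$. By (1), each ratio $V_j/V_K$ is nonincreasing in the input modulus. The choice of $u$ gives $p_j/p_K\ge V_j(u)/V_K(u)$.

Also $h(u)>H(V(u))$, because $M\ge2$ and all $W_{k,j}(u)$ are positive. Consequently

$$d(u)<\sum_jV_j(u)\log\frac{V_j(u)}{p_j}\le\log\frac{V_K(u)}{p_K}\le-\log p_K.\qquad\blacksquare$$

### C. Number of Rings

Choose a maximizer $\sum_{l=1}^L\beta_l\delta_{u_l}$ of (3) with $L$ as small as possible. Suppose that $\lambda\in\mathbb R^L\setminus\{0\}$ satisfies

$$\sum_l\lambda_lV(u_l)=0. \tag{4}$$

Adding the coordinates gives $\sum_l\lambda_l=0$. The values of $s$ for which $\beta+s\lambda$ is a probability vector thus form a compact interval with $0$ in its interior. On this interval $p$ is constant, so both $J$ and the power are affine in $s$.

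The power cannot be constant in $s$. If it were, optimality would force $J$ to be constant too, and an endpoint would give a maximizer with fewer atoms. Hence the vectors $(V(u_l),|u_l|^2)\in\mathbb R^{K+1}$ are linearly independent, and $L\le K+1$.

If $L=K+1$, then (4) has a nonzero solution. By Lemma 1, the corresponding powers cover a neighborhood of $P$. The values of $J$ give an affine lower bound for $C$ there, with equality at $P$. By concavity, $C$ equals this affine function near $P$.

Finally, rotating one atom affects neither $p$ nor the power, so each $u_l$ minimizes $h$ on its circle. Formula (2) is the value of $J$. This proves Theorem 1. $\blacksquare$

### D. Cost of Placing the Rings on the Bisectors

**Proposition 1.** *Replace every $u_l$ in Theorem 1 by $|u_l|$. The resulting bisector input has rate at least $C(P)-4P/M^2$. If $M=2$, its rate is exactly $C(P)$.*

*Proof.* See Appendix A. $\blacksquare$

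## IV. Analysis of Fine Phase Quantizers: Proof of Theorem 2

### A. The Phase Channel

Define the entire function

$$G(z)=\int_0^\infty2re^{-r^2+rz}\,dr,$$

and for $t\ge0$ put

$$f_t(\theta)=e^{-t}G(2\sqrt t\cos\theta),\qquad g_{M,t}(\theta)=\frac M{2\pi}\int_{-\pi/M}^{\pi/M}f_t(\theta+\phi)\,d\phi. \tag{5}$$

Integration in polar coordinates shows that $f_t/2\pi$ is the density of $\arg(\sqrt t+N)$. Given $U=\sqrt t\,e^{i\theta}$, sector $k$ therefore has probability $g_{M,t}(\theta-2\pi k/M)/M$. Set

$$D_M(t,\theta)=\log M-H(Y_1\mid U=\sqrt t\,e^{i\theta})=\frac1M\sum_{k=0}^{M-1}(g_{M,t}\log g_{M,t})\Big(\theta-\frac{2\pi k}M\Big). \tag{6}$$

Every input satisfies

$$I(U;Y_1)\le\mathbb E\,D_M(|U|^2,\arg U), \tag{7}$$

with equality for a ring.

### B. Oscillation of the Best Offset

For large $M$, the dependence of (6) on $\theta$ is governed by the complex zeros of $f_t$ nearest the real axis. These zeros move sideways as $t$ varies, which makes the leading harmonic change sign.

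**Definition 3.** Call $t>0$ *regular* if there are $T>\eta>0$ and $\xi\in(0,\pi)\setminus\{\pi/2\}$ such that the only zeros of $f_t$ in the rectangle

$$R=\{\theta\in\mathbb C:\ |\operatorname{Re}\theta|\le\pi,\ 0\le\operatorname{Im}\theta\le T\}$$

are $\zeta=\xi+i\eta$ and $-\bar\zeta$, and both are simple.

**Lemma 2.** *All but countably many $t>0$ are regular.*

*Proof.* See Appendix B. $\blacksquare$

**Lemma 3.** *Let $t_*$ be regular, and let $s_M\in\{-1,1\}$ be any sequence of signs. There are $t_M\to t_*$, $c_M\in\mathbb R$ and $\varepsilon_M>0$ such that, as $M\to\infty$,*

$$D_M(t_M,\theta)=c_M+\varepsilon_M\big(s_M\cos M\theta+o(1)\big)$$

*uniformly in real $\theta$.*

*Proof.* See Appendix C. $\blacksquare$

The next lemma ensures that mixing several amplitudes cannot compensate for a wrong offset.

**Lemma 4.** *There is a regular $t_*$ with the following property. For any sequences $t_M\to t_*$ and $\theta_M\in\mathbb R$, and all sufficiently large $M$, there is $\mu_M>0$ such that*

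$$D_M(t,\theta_M)\le D_M(t_M,\theta_M)+\mu_M(t-t_M)\qquad\text{for all }t\ge0. \tag{8}$$

*Proof.* See Appendix D. $\blacksquare$

### C. The Counterexample

It suffices to prove the conclusion of Theorem 2 for all large $M$ along an arbitrary sequence of offsets $\theta_M$. Choose signs with $s_M\cos M\theta_M\le0$, and choose $\theta_M'\in\{0,\pi/M\}$ with $s_M\cos M\theta_M'=1$. Take $t_*$ from Lemma 4 and $t_M$ from Lemma 3, and put $P=t_M$. For large $M$, Lemma 3 gives

$$\Delta:=D_M(P,\theta_M')-D_M(P,\theta_M)>0.$$

The ring through $\sqrt P\,e^{i\theta_M'}$ shows that $C(P)\ge D_M(P,\theta_M')$, whatever the magnitude quantizer. By (7) and (8), every input of power at most $P$ on the rays of offset $\theta_M$ satisfies

$$I(U;Y_1)\le D_M(P,\theta_M)\le C(P)-\Delta.$$

This settles the case $K=1$.

Now let $K\ge2$. The density of $Z$ is at most $1/\pi$, so $\Pr(Y_2\ne K)\le q_{K-1}^2$ for every input. If $q_{K-1}$ is small enough, then $H(Y_2)\le\Delta/2$ for every input. The inputs on the given rays then satisfy

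$$I(U;Y_1,Y_2)\le I(U;Y_1)+H(Y_2)\le C(P)-\Delta/2.$$

This proves Theorem 2. $\blacksquare$

### D. Comparison with the Earlier Argument

Appendix D of [4] concludes that the bisector always gives smaller conditional entropy than the sector boundary. It relies on the interlacing of the two lists of sector probabilities, but interlacing does not order their entropies. For example, take four sectors and a phase uniform on a half circle. Centering the half circle on a bisector gives $(\frac14,\frac12,\frac14,0)$, with entropy $1.5$ bits. Centering it on a boundary gives $(\frac12,\frac12,0,0)$, with entropy $1$ bit. Lemma 3 shows that such a reversal also occurs for Gaussian noise.

The count in Appendix C of [4] maximizes a Lagrangian with the output law fixed and the power free. The extreme point so obtained need not satisfy the power constraint. Preserving the power adds one linear condition, which accounts for the possible extra ring in Theorem 1, as it does for the extra point in [2].

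## V. Conclusion

The polar-quantized Gaussian channel with $b_1\ge1$ has an optimal full-power APSK input with at most $2^{b_2}+1$ individually rotated rings. The bisector rule of [3] and [4] fails at some SNR for every sufficiently large $b_1$, when the magnitude thresholds are small or absent. It is exact for $b_1=1$ and always within $4^{1-b_1}P$ nats of capacity.

Our proof gives no explicit value of $M_0$, and the gap it exhibits is exponentially small in $M$. It does not decide whether bisectors are optimal for the values $2\le b_1\le4$ studied numerically in [4]. We also leave open whether $C$ is always strictly concave, which would remove the extra ring.

## Appendix A: Proof of Proposition 1

Fix $a\ge0$, put $\ell=2\pi/M$, and let

$$\varphi_j(\phi)=\frac1\pi\int_{q_{j-1}}^{q_j}re^{-r^2-a^2+2ar\cos\phi}\,dr.$$

Then $W_{k,j}(ae^{i\theta})$ is the integral of $\varphi_j$ over the arc of length $\ell$ centered at $k\ell-\theta$.

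Suppose that $M=2$. Since $\varphi_j$ is nondecreasing in $\cos\phi$, the half circle centered at $0$ has the largest mass among all half circles. Each $V_j$ is thus split most unevenly at $\theta=0$. Hence $h(a)\le h(ae^{i\theta})$, and (2) gives the claim.

For general $M$ we use the logarithmic Sobolev inequality on an interval [9]. If $\varphi$ is positive and $C^1$ on a compact interval of length $\ell$, and $w=\int\varphi$, then

$$0\le\int\varphi\log\varphi-w\log\frac w\ell\le\frac{\ell^2}{2\pi^2}\int\frac{(\varphi')^2}{\varphi}.$$

The left inequality is Jensen's. Summing over all arcs and annuli gives

$$0\le h(ae^{i\theta})+\log\ell+\sum_j\int_{-\pi}^{\pi}\varphi_j\log\varphi_j\le\frac2{M^2}\sum_j\int_{-\pi}^\pi\frac{(\varphi_j')^2}{\varphi_j}.$$

Differentiation in $\phi$ multiplies the integrand of $\varphi_j$ by $-2ar\sin\phi$. By Cauchy–Schwarz in $r$, the last sum is at most $\mathbb E(2a\operatorname{Im}N)^2=2a^2$. Only the term $h(ae^{i\theta})$ depends on $\theta$, so $h(a)-h(ae^{i\theta})\le4a^2/M^2$. Averaging over the rings in (2) completes the proof. $\blacksquare$

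## Appendix B: Proof of Lemma 2

Integration by parts gives $G(z)=1+z\int_0^\infty e^{-r^2+rz}\,dr$. It follows that

$$zG'(z)=\Big(1+\frac{z^2}2\Big)G(z)-1,\qquad G(z)-G(-z)=\sqrt\pi\,ze^{z^2/4}, \tag{9}$$

and

$$|G(z)|\le G(|z|)\le1+\sqrt\pi\,|z|e^{|z|^2/4}. \tag{10}$$

The function $G$ has a zero. Otherwise (10) and Hadamard's factorization theorem would give $G=e^Q$ for a polynomial $Q$. By (9), $1/G=1+z^2/2-zQ'$ would be a polynomial without zeros, hence constant. But $G$ is not constant.

The zeros of $G$ are nonreal, since $G>0$ on $\mathbb R$, and they occur in conjugate pairs. By the first identity in (9), they are simple. By the second, $z$ and $-z$ are never both zeros. In particular, no zero is purely imaginary.

For $\eta>0$, the map $\xi\mapsto2\sqrt t\cos(\xi+i\eta)=x+iy$ is given by

$$x=2\sqrt t\cos\xi\cosh\eta,\qquad y=-2\sqrt t\sin\xi\sinh\eta. \tag{11}$$

It takes $(-\pi,\pi]$ bijectively onto an ellipse $x^2/A+y^2/B=1$ with $A-B=4t$. These ellipses are nested and fill the complement of $[-2\sqrt t,2\sqrt t]$. The zeros of $G$ are nonreal and finite in number on bounded sets. Hence there is a least $\eta>0$ whose ellipse contains a zero, and a $T>\eta$ such that no other ellipse with parameter in $(0,T]$ does.

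Two zeros with different pairs $(x^2,y^2)$ lie on at most one common ellipse $x^2/A+y^2/B=1$. Indeed, the two linear equations for $(1/A,1/B)$ are either independent or inconsistent. Each such pair of zeros therefore excludes at most one value $t=(A-B)/4$.

Outside this countable set of $t$, the first ellipse contains exactly one conjugate pair of zeros. Their preimages are $\zeta=\xi+i\eta$ and $-\bar\zeta$. Since $xy\ne0$, (11) lets us take $\xi\in(0,\pi)\setminus\{\pi/2\}$. They are simple zeros of $f_t$ because $\sin\zeta\ne0$. $\blacksquare$

## Appendix C: Proof of Lemma 3

Take $\zeta=\xi+i\eta$, $T$ and $R$ from Definition 3 at $t_*$, and put $\kappa=f_{t_*}'(\zeta)\ne0$. Throughout, $M$ is large and implied constants depend only on these data.

*Choice of $t_M$.* The equation $\sqrt t\cos\zeta(t)=\sqrt{t_*}\cos\zeta$ defines a smooth curve of zeros $\zeta(t)$ of $f_t$ near $t_*$, with $\zeta(t_*)=\zeta$. Differentiation gives

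$$\operatorname{Re}\zeta'(t_*)=\frac{\operatorname{Re}\cot\zeta}{2t_*}=\frac{\sin2\xi}{2t_*(\cosh2\eta-\cos2\xi)}\ne0.$$

So $M\operatorname{Re}\zeta(t)$ covers an interval of length $2\pi$ while $t$ stays within $O(1/M)$ of $t_*$. Choose $t_M$ in this range with

$$\kappa\,e^{iM\operatorname{Re}\zeta(t_M)}=is_M|\kappa|. \tag{12}$$

*Zeros after averaging.* Write $g=g_{M,t_M}$. This function is entire, even, $2\pi$-periodic and positive on $\mathbb R$. The average in (5) is symmetric, so Taylor's formula gives $g=f_{t_M}+O(M^{-2})$ on a fixed neighborhood of $R$. In particular, $g\to f_{t_*}$ uniformly there, and each derivative converges uniformly on $R$.

By Hurwitz's theorem, the only zeros of $g$ in $R$ are a simple zero $\zeta_M\to\zeta$ and its reflection $-\bar\zeta_M$. Moreover, $g'/g=O(1)$ on $\partial R$.

We have $f_{t_M}(\zeta_M)=O(M^{-2})$ and $f_{t_M}(\zeta(t_M))=0$. Both points tend to $\zeta$, where the limiting derivative $\kappa$ is nonzero. Hence $\zeta_M=\zeta(t_M)+O(M^{-2})$. Writing $\zeta_M=\xi_M+i\eta_M$, we obtain from (12)

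$$g'(\zeta_M)e^{iM\xi_M}=is_M|\kappa|+o(1). \tag{13}$$

*Fourier coefficients.* Let

$$\gamma_n=\frac1{2\pi}\int_{-\pi}^\pi g(\theta)\log g(\theta)\,e^{in\theta}\,d\theta,$$

and let $n$ be a positive multiple of $M$. The averaging in (5) multiplies the $n$th Fourier coefficient of $f_{t_M}$ by $\sin(\pi n/M)/(\pi n/M)=0$. Hence the entire function

$$\Psi(\theta)=\int_{iT}^{\theta}g(w)e^{inw}\,dw$$

is $2\pi$-periodic. On the top side of $R$ it is $O(e^{-nT})$.

Integrate by parts on $[-\pi,\pi]$, and apply the residue theorem to $\Psi g'/g$ on $R$. The vertical sides cancel, leaving

$$\gamma_n=-\frac1{2\pi}\int_{-\pi}^\pi\Psi\,\frac{g'}g\,d\theta=-i\big[\Psi(\zeta_M)+\Psi(-\bar\zeta_M)\big]+O(e^{-nT}).$$

Let $w$ be either zero. The segment from $iT$ to $w$ has imaginary part at least $\eta_M$. Three integrations by parts along it, using $g(w)=0$, give

$$\Psi(w)=n^{-2}g'(w)e^{inw}+O(n^{-3}e^{-n\eta_M})+O(e^{-nT}).$$

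The first error term absorbs the second, because $T-\eta_M\to T-\eta>0$. Since $g'(-\bar\zeta_M)=-\overline{g'(\zeta_M)}$, we conclude that

$$\gamma_n=\frac{2e^{-n\eta_M}}{n^2}\Big[\operatorname{Im}\big(g'(\zeta_M)e^{in\xi_M}\big)+O(1/n)\Big], \tag{14}$$

uniformly over large $M$ and positive multiples $n$ of $M$.

*Summation.* The average in (6) retains exactly the frequencies divisible by $M$, so

$$D_M(t_M,\theta)=\gamma_0+2\sum_{m\ge1}\gamma_{mM}\cos mM\theta.$$

By (14), the terms with $m\ge2$ total $O(M^{-2}e^{-2M\eta_M})$, and $\eta_M\to\eta>0$. Applying (13) and (14) to the term $m=1$ proves the lemma with $c_M=\gamma_0$ and $\varepsilon_M=4|\kappa|M^{-2}e^{-M\eta_M}$. $\blacksquare$

## Appendix D: Proof of Lemma 4

Let

$$D(t)=\frac1{2\pi}\int_{-\pi}^\pi f_t\log f_t\,d\theta.$$

Jensen's inequality on each sector gives $D_M(t,\theta)\le D(t)$. The function $D$ is continuous on $[0,\infty)$ and real-analytic on $(0,\infty)$, with $D(0)=0$. For $t>0$, the function $f_t$ is nonconstant and has its maximum on $\mathbb R$ at $0$. Thus (10) gives

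$$0<D(t)\le\log f_t(0)\le\log(1+2\sqrt{\pi t}).$$

In particular, $D$ is not affine, so $D''$ has at most countably many zeros.

*Choice of $t_*$.* For $0<\mu<D(1)$, the function $D(t)-\mu t$ attains its maximum on $[0,\infty)$. Every maximizer is positive and satisfies $D'(t)=\mu$, so different values of $\mu$ have different maximizers.

If $t$ is a maximizer, then $-t$ is a subgradient at $\mu$ of the convex function $\mu\mapsto\max_{t\ge0}(D(t)-\mu t)$. The maximizer is therefore unique for all but countably many $\mu$. By Lemma 2, we can choose $\mu$ so that the maximizer $t_*$ is unique, is regular, and satisfies $D''(t_*)<0$. Fix a compact interval $S\subset(0,\infty)$, with $t_*$ in its interior, on which $D''<0$.

*The bound on $S$.* The function $g_{M,t}(\theta)$ and its first two $t$-derivatives converge to those of the positive function $f_t(\theta)$, uniformly on $S\times\mathbb R$. Since (6) is a Riemann sum, $D_M(\cdot,\theta_M)\to D$ in $C^2(S)$. Hence

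$$\mu_M:=\partial_tD_M(t_M,\theta_M)\to\mu>0,$$

and $D_M(\cdot,\theta_M)$ is concave on $S$ for large $M$. This gives (8) on $S$.

*The bound outside $S$.* For $\nu>0$, put $\Lambda(\nu)=\sup\{D(t)-\nu t:\ t\ge0,\ t\notin S\}$. This function is finite and convex, hence continuous. Since $t_*$ is the unique maximizer and $D(t)-\mu t\to-\infty$ as $t\to\infty$,

$$\lim_M\Lambda(\mu_M)=\Lambda(\mu)<D(t_*)-\mu t_*=\lim_M\big[D_M(t_M,\theta_M)-\mu_Mt_M\big].$$

Together with $D_M\le D$, this gives (8) outside $S$ for large $M$. $\blacksquare$
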